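# Coupling-Preserving Fractional Diffusion Bridges without Stochastic Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

We present an elementary proof of the main theorem on Fractional Diffusion Bridge Models, due to Nobis et al. The theorem says that a mixture of bridges of Markov-approximate fractional Brownian motion is generated by a stochastic differential equation (SDE) whose pathwise unique strong solution preserves the coupling of the data. Our proof rests on one exact identity: under the mixture, the conditional moment generating function of a noise increment is a Gaussian factor times a ratio of two values of Doob's function $h$. Expanding this ratio to first order identifies the driving Brownian motion, and Picard iteration finishes the proof. We use no martingale problem, Itô formula, Girsanov theorem or Lévy characterization. The argument also needs less regularity than the original statement assumes.

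## 1 Introduction

Generative bridge models turn samples of a source distribution into samples of a target distribution by simulating an SDE. When the data come in pairs, the two ends of a simulated path should have the joint law of a training pair. De Bortoli et al. [2] achieve this for Brownian noise by letting the drift depend on the starting point. Nobis et al. [1, Proposition 5] extend the result to noise with memory, namely a Markov approximation of fractional Brownian motion (MA-fBM) [3, 4].

The difficulty lies in one step. Imposing the coupling changes the law of the noise, and one must show that subtracting a suitable drift makes the noise Brownian again. The proofs we know take this step from general theorems of stochastic analysis. For a linear reference process it can be computed directly. This note contributes the following:

- We give an exact formula for the conditional moment generating function of a noise increment under the bridge mixture (Lemma 3).
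- We derive the full theorem of [1] from it (Proposition 2), using Bayes' rule, Taylor's formula and Picard iteration.
- We replace the boundedness and smoothness conditions of [1] by a weaker Lipschitz condition, which also admits Gaussian conditional targets.

## 2 Background

**Mixtures of bridges.** Let $\mathbb Q$ be the law of a continuous reference process $(X_t)_{t\in[0,1]}$ in $\mathbb R^d$, and let $\mathbb Q_{|0,1}$ be its law given both endpoints. For a coupling $\Pi_{0,1}$ on $\mathbb R^d\times\mathbb R^d$, the mixture
$$\mathbb P=\Pi_{0,1}\mathbb Q_{|0,1}:=\int \mathbb Q_{|0,1}(\,\cdot\mid x_0,x_1)\,\Pi_{0,1}(dx_0,dx_1)$$
has endpoint law $\Pi_{0,1}$. The task is to generate $\mathbb P$ forward in time without knowing $x_1$.

**Identifying the driving noise.** There are three established routes.

1. Solve a martingale problem by an $h$-transform and convert it into a weak solution, as in [1].
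2. Write the density process as a stochastic exponential and apply Girsanov's theorem [7, 8].
3. Decompose the bridge in an enlarged filtration, project its drift onto the observed filtration, and apply Lévy's characterization [9, 10].

We keep the construction of [1, 2] and replace this step by a finite-dimensional Gaussian computation. Appendix C compares the approaches and credits the ingredients.

## 3 A reweighted process driven by fractional noise

### 3.1 The reference process

**Definition 1** (Scaled MA-fBM [3, 4]). Fix $\varepsilon>0$, distinct rates $\gamma_1,\dots,\gamma_K>0$, and real weights $\omega_1,\dots,\omega_K$, not all zero. Let $W$ be a standard Brownian motion in $\mathbb R^d$, independent of a starting point $X_0$ with arbitrary law $\mathbb Q_0$. Set
$$Y^k_t=\int_0^t e^{-\gamma_k(t-r)}\,dW_r,\qquad X_t=X_0+\sqrt\varepsilon\sum_{k=1}^K\omega_kY^k_t .$$
We write $\mathbb Q$ for the law of $X$. We write $\mathbb S$ for the law of $Z=(X,Y^1,\dots,Y^K)$, which takes values in $\mathbb R^m$ with $m=d(K+1)$.

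The Hurst index enters only through the choice of weights. All integrals against $W$ in this note have deterministic smooth integrands, so they are defined path by path through integration by parts.

The augmented process satisfies
$$Z_t=(X_0,0)+\int_0^tFZ_r\,dr+GW_t, \tag{1}$$
where the matrices $F$ and $G$ act by
$$F(x,y)=-\Big(\sqrt\varepsilon\sum_k\omega_k\gamma_ky_k,\ \gamma_1y_1,\dots,\gamma_Ky_K\Big),\qquad Gv=\Big(\sqrt\varepsilon\sum_k\omega_k\,v,\ v,\dots,v\Big).$$
Let $L_t$ consist of the first $d$ rows of $e^{(1-t)F}$. Variation of constants gives
$$X_1=L_t(Z_t+N_t),\qquad N_t:=\int_t^1e^{(t-r)F}G\,dW_r . \tag{2}$$
The vector $N_t$ is centered Gaussian and independent of $\mathcal F_t=\sigma(X_0,W_r:r\le t)$. For $t<1$, the law of $X_1$ given $Z_t=z$ is therefore $\mathcal N(L_tz,\sigma_{1|t}^2I_d)$, with
$$\sigma^2_{1|t}=\varepsilon\int_0^{1-t}\Big(\sum_k\omega_ke^{-\gamma_kr}\Big)^2dr>0 .$$
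We denote its density by $\mathbb S^1_{1|t}(\,\cdot\mid z)$.

### 3.2 Lifting the coupling

**Assumption 1.** The mixture $\mathbb P=\Pi_{0,1}\mathbb Q_{|0,1}$ is absolutely continuous with respect to $\mathbb Q$.

Passing to endpoints, $\Pi_{0,1}$ has a density $\rho$ with respect to $\mathbb Q_{0,1}$. It factors as
$$\rho(x_0,x_1)=\frac{d\Pi_0}{d\mathbb Q_0}(x_0)\,g(x_0,x_1),\qquad g(x_0,\cdot)=\frac{d\Pi_{1|0}(\,\cdot\mid x_0)}{d\mathbb Q_{1|0}(\,\cdot\mid x_0)},$$
with $g$ jointly measurable. Since $\mathbb P$ and $\mathbb Q$ have the same bridges, $d\mathbb P/d\mathbb Q=\rho(X_0,X_1)$. As in [1], the *lift* of $\mathbb P$ is the measure with this density with respect to $\mathbb S$:
$$\mathbb P^\star:=\rho(X_0,X_1)\,\mathbb S=\int g(x_0,X_1)\,\mathbb S^{x_0}\ \Pi_0(dx_0). \tag{3}$$
Here $\mathbb S^{x_0}$ is the law of $Z$ started at $(x_0,0)$. The density depends only on $X$, so $X$ has law $\mathbb P$ under $\mathbb P^\star$. In particular, $(X_0,X_1)\sim\Pi_{0,1}$ under $\mathbb P^\star$.

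Doob's function is
$$h(x_0,t,z):=\mathbb E\,g\big(x_0,L_t(z+N_t)\big). \tag{4}$$
By (2) and Bayes' rule, for $t<1$ the $\mathbb P^\star$-law of $X_1$ given $Z_0=(x_0,0)$ and $Z_t=z$ is
$$\mathbb P^\star_{1|0,t}(dx_1\mid x_0,z)=\frac{g(x_0,x_1)\,\mathbb S^1_{1|t}(x_1\mid z)}{h(x_0,t,z)}\,dx_1 . \tag{5}$$
A drift has to be defined at every state, so we always use this version of the conditional law. It is also the version implicit in [1].

## 4 The coupling-preserving SDE

**Assumption 2.** For $\Pi_0$-almost every $x_0$, the function $h(x_0,\cdot,\cdot)$ is finite and positive on $[0,1]\times\mathbb R^m$. Moreover,
$$u(x_0,t,z):=\nabla_z\log h(x_0,t,z)$$
exists, is continuous in $(t,z)$, and is Lipschitz in $z$ with a constant $C(x_0)$ independent of $t$.

Nobis et al. [1, Assumption 2] require, for each starting point, that $h$ be bounded away from zero and belong to $C_b^2([0,1]\times\mathbb R^m)$. Their condition implies ours, because it bounds
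$$\nabla_z^2\log h=\frac{\nabla^2_zh}{h}-\frac{\nabla_zh\,(\nabla_zh)^T}{h^2}.$$
The following statement therefore contains [1, Proposition 5].

**Proposition 2** (Coupling preservation). *Suppose Assumptions 1 and 2 hold. Let $B$ be a standard Brownian motion in $\mathbb R^d$, independent of $X_0^\star\sim\Pi_0$. Then the SDE*
$$dZ^\star_t=FZ_t^\star\,dt+GG^T\,\mathbb E_{\mathbb P^\star_{1|0,t}}\!\big[\nabla_z\log\mathbb S^1_{1|t}(X_1^\star\mid Z_t^\star)\,\big|\,Z_0^\star,Z_t^\star\big]\,dt+G\,dB_t \tag{6}$$
*with $Z^\star_0=(X^\star_0,0)$ has a pathwise unique strong solution $Z^\star=(X^\star,Y^\star)$ on $[0,1]$. Its law is $\mathbb P^\star$, and hence $(X_0^\star,X_1^\star)\sim\Pi_{0,1}$.*

The complete proof is in Appendix B.

**Why first order suffices.** Itô's formula expands $h$ along the random increment $Z_{t+\delta}-Z_t$, which has size $\sqrt\delta$. Second-order terms then survive and must be cancelled against $\partial_th$. We instead integrate out the increment exactly. What remains is a ratio $h(x_0,t,Z_t+v)/h(x_0,t,Z_t)$ at a single time, in which $v$ is deterministic and of size $\delta$. The first-order expansion of its logarithm has error $O(\delta^2)$ uniformly over paths, and the sum of $1/\delta$ such errors tends to zero.

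**Gaussian targets.** Our assumption is strictly weaker than that of [1]. Take $\mathbb Q_0=\Pi_0$, and let each $\Pi_{1|0}(\,\cdot\mid x_0)$ be Gaussian with positive definite covariance $\Sigma=\Sigma(x_0)$. Then $\log g$ is quadratic in $x_1$. The matrix
$$M_t=\big(1-\sigma^2_{1|t}/\sigma^2_{1|0}\big)I_d+\sigma_{1|t}^2\Sigma^{-1}$$
is positive definite on $[0,1]$, so the Gaussian integral (4) is finite and gives
$$u(x_0,t,z)=L_t^TM_t^{-1}(\nabla_{x_1}\log g)(x_0,L_tz).$$
This is affine in $z$ with continuous coefficients, so Assumption 2 holds. The condition in [1] would force $\log g$ to be bounded, which happens here only if $\Pi_{1|0}=\mathbb Q_{1|0}$.

## 5 Conclusion

We proved the coupling-preservation theorem of [1] by computing the moment generating function of the driving noise. The computation uses only that the reference dynamics are linear with additive Gaussian noise. It involves neither a time derivative of $h$ nor an inverse of the degenerate matrix $GG^T$. The exact shift identity is special to linear dynamics, and we make no claim about nonlinear reference processes.

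## A Notation

| Symbol | Meaning |
|---|---|
| $W$, $B$ | Brownian motions driving (1) and (6) |
| $\mathbb Q$, $\mathbb S$ | Reference laws of $X$ and $Z$ |
| $\mathbb P$, $\mathbb P^\star$ | Bridge mixture and its lift |
| $g$ | Conditional target density relative to the reference |
| $h$, $u$ | Doob's function (4) and $\nabla_z\log h$ |

## B Proof of coupling preservation

On a Borel $\Pi_0$-null set containing the exceptional starting points we redefine $g\equiv1$. We may thus suppose that, for every $x_0$, Assumption 2 holds and $g(x_0,\cdot)$ is a probability density with respect to $\mathbb Q_{1|0}(\,\cdot\mid x_0)$.

### B.1 The driving Brownian motion

Fix $x_0$, start $Z$ at $(x_0,0)$, and drop $x_0$ from the notation. Define a probability measure by $\mathbb E^\star[V]:=\mathbb E[g(X_1)V]$. Put
$$G_\delta:=\frac1\delta\int_0^\delta e^{-rF}G\,dr,$$
so that $G_\delta\to G$ as $\delta\to0$.

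**Lemma 3** (Shift identity). *For $0\le t<t+\delta\le1$ and $\lambda\in\mathbb R^d$,*
$$\mathbb E^\star\big[e^{\lambda\cdot(W_{t+\delta}-W_t)}\,\big|\,\mathcal F_t\big]=e^{\delta|\lambda|^2/2}\ \frac{h(t,Z_t+\delta G_\delta\lambda)}{h(t,Z_t)} . \tag{7}$$

*Proof.* Let $U=\lambda\cdot(W_{t+\delta}-W_t)$. The pair $(U,N_t)$ is centered Gaussian and independent of $\mathcal F_t$, with $\mathbb E U^2=\delta|\lambda|^2$ and $\mathbb E[UN_t]=\delta G_\delta\lambda$. For every measurable $f\ge0$,
$$\mathbb E\big[e^Uf(N_t)\big]=e^{\delta|\lambda|^2/2}\ \mathbb E f(N_t+\delta G_\delta\lambda). \tag{8}$$
Indeed, for $f(y)=e^{\theta\cdot y}$ both sides equal $\exp\big(\tfrac12\operatorname{Var}(U+\theta\cdot N_t)\big)$, and an everywhere finite Laplace transform determines its measure.

Apply (8) to $f(y)=g(L_t(z+y))$ and evaluate at $z=Z_t$. By (2) and (4),
$$\mathbb E\big[e^Ug(X_1)\mid\mathcal F_t\big]=e^{\delta|\lambda|^2/2}\,h(t,Z_t+\delta G_\delta\lambda).$$
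By Bayes' rule, dividing by $\mathbb E[g(X_1)\mid\mathcal F_t]=h(t,Z_t)$ gives (7). ∎

**Lemma 4.** *Under $\mathbb E^\star$, the process*
$$\beta_t:=W_t-\int_0^tG^Tu(r,Z_r)\,dr$$
*is a standard Brownian motion.*

*Proof.* Since $u$ is $C$-Lipschitz in $z$,
$$\big|\log h(t,z+v)-\log h(t,z)-v\cdot u(t,z)\big|\le\tfrac C2|v|^2 .$$
Set $D_t:=W_{t+\delta}-W_t-\delta\,G_\delta^Tu(t,Z_t)$, which is $\mathcal F_{t+\delta}$-measurable. Taking $v=\delta G_\delta\lambda$ and using (7), we get
$$\Big|\log\mathbb E^\star\big[e^{\lambda\cdot D_t}\mid\mathcal F_t\big]-\tfrac12\delta|\lambda|^2\Big|\le c\,\delta^2|\lambda|^2, \tag{9}$$
where $c=\frac C2e^{2\|F\|}\|G\|^2$ is deterministic.

Now let $\lambda:[0,1)\to\mathbb R^d$ be a right-continuous step function with dyadic jump times. Take $\delta=2^{-n}$ so small that all jumps lie on the grid $T_n=\{0,\delta,\dots,1-\delta\}$, and put
$$S_n:=\sum_{t\in T_n}\lambda(t)\cdot D_t .$$
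Condition on $\mathcal F_{1-\delta},\mathcal F_{1-2\delta},\dots,\mathcal F_0$ in turn, applying (9) each time. This gives
$$\Big|\log\mathbb E^\star e^{S_n}-\tfrac12\int_0^1|\lambda|^2dt\Big|\le c\,\delta\int_0^1|\lambda|^2dt. \tag{10}$$

The map $r\mapsto u(r,Z_r)$ is continuous and $G_\delta\to G$. By convergence of Riemann sums, $S_n\to\int_0^1\lambda\cdot d\beta$ on every path, where the integral is a finite linear combination of increments of $\beta$. Estimate (10) for $2\lambda$ shows that $(e^{S_n})$ is bounded in $L^2$, hence uniformly integrable. Therefore
$$\mathbb E^\star\exp\Big(\int_0^1\lambda\cdot d\beta\Big)=\exp\Big(\tfrac12\int_0^1|\lambda|^2dt\Big).$$
So on every dyadic grid the increments of $\beta$ have the joint law of Brownian increments. As $\beta$ is continuous and $\beta_0=0$, it is a standard Brownian motion. ∎

### B.2 Proof of Proposition 2

**The drift.** For $t<1$, equation (4) reads
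$$h(x_0,t,z)=\int g(x_0,x_1)\,\mathbb S^1_{1|t}(x_1\mid z)\,dx_1 .$$
Up to the factor $\exp(-|L_tz|^2/(2\sigma_{1|t}^2))$, this is an everywhere finite Laplace transform in $z$. We may therefore differentiate under the integral. Dividing by $h$ and using (5) gives
$$u(x_0,t,z)=\int\nabla_z\log\mathbb S^1_{1|t}(x_1\mid z)\ \mathbb P^\star_{1|0,t}(dx_1\mid x_0,z).$$
Thus (6) is the integral equation
$$z_t=(x_0,0)+\int_0^t\big(Fz_r+GG^Tu(x_0,r,z_r)\big)\,dr+Gw_t \tag{11}$$
with $x_0=X_0^\star$ and $w=B$.

**Existence and uniqueness.** The drift in (11) is continuous in $(r,z)$ and Lipschitz in $z$, uniformly in $r$. For every $x_0$ and every continuous path $w$ with $w_0=0$, Picard iteration therefore converges on $[0,1]$ to the unique continuous solution $\Phi(x_0,w)$.

The function $h$ is jointly measurable by Fubini's theorem, and so is $u$, as a limit of difference quotients. Hence the value at time $t$ of each Picard iterate, and of $\Phi$, is a measurable function of $(x_0,w|_{[0,t]})$. So $Z^\star=\Phi(X_0^\star,B)$ is a strong solution of (6). Any other solution with the same starting point and noise solves (11) path by path, and thus equals $Z^\star$.

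**The law.** Fix $x_0$ as in B.1. Substituting $W_t=\beta_t+\int_0^tG^Tu(x_0,r,Z_r)\,dr$ into (1) shows that $Z=\Phi(x_0,\beta)$. By Lemma 4, $\Phi(x_0,B)$ has the law of $Z$ under $\mathbb E^\star$, which is $g(x_0,X_1)\,\mathbb S^{x_0}$.

Since $X_0^\star\sim\Pi_0$ is independent of $B$, integrating over $x_0$ and comparing with (3) gives $Z^\star\sim\mathbb P^\star$. Section 3.2 showed that $(X_0,X_1)\sim\Pi_{0,1}$ under $\mathbb P^\star$, so $(X_0^\star,X_1^\star)\sim\Pi_{0,1}$. ∎

## C Related work

**Bridges for paired data.** The theorem, the lift (3) and the function (4) come from Nobis et al. [1], who build on De Bortoli et al. [2]. The identification of the drift in B.2 is the Bayes computation of [2, Proposition 3], and [1] also obtains uniqueness from a Lipschitz bound. For the central step, [1] invokes Palmowski and Rolski [5, Lemma 3.1] to solve a local martingale problem. It then invokes Kallenberg [6, Theorem 18.7] to produce a Brownian motion and a weak solution. Lemmas 3 and 4 replace both results. Tang's later account of the pinned fractional bridge [11, Section 5.6] also proceeds by the $h$-transform.

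**Proofs by change of measure.** For a Brownian reference, $u$ is Föllmer's drift [7]. Lehec [8, Section 2] treats it through martingale representation, Girsanov's theorem and the Clark–Ocone formula. When $h$ is smooth, this route shortens to Itô's formula for $h(t,Z_t)$ followed by Girsanov's theorem. That argument is brief because the conclusion of Lemma 4 is then an instance of the cited theorem. Appendix B.1 proves that conclusion outright.

**Proofs by filtering.** Baudoin [9] connects conditioned SDEs with initial enlargement of filtration. The closest recent work for fractional noise is Knochenhauer [10, Theorem 3.3], which concerns the time reversal of diffusion models. Its proof decomposes a Gaussian bridge in an enlarged filtration, projects the drift, computes quadratic covariations and applies Lévy's characterization. None of these steps occurs here. That result does allow arbitrary data laws, as does Koike's for Brownian bridges [12, Theorem 2.1]. Both assert weak solutions, whereas Proposition 2 gives a pathwise unique strong solution under a regularity assumption.

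**Gaussian shifts.** Identity (8) is the finite-dimensional case of the Cameron–Martin formula [13], and amounts to completing a square. A conditional moment generating function also appears as a ratio of shifted densities in the derivation of Tweedie's formula [14]. Multiplying conditional transforms along a fine grid is a familiar device from martingale central limit theorems. Our contribution is to combine these ideas through (7), whose deterministic remainder (9) makes stochastic calculus unnecessary. We know of no earlier proof along these lines.
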